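# SAMPLE THRESHOLDS AND EXACT RECOVERY FOR DEPTH-LIMITED UNFOLDED NETWORKS WITH GENERIC MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Optimization guarantees for unfolded ISTA and ADMM networks assert that the training loss tends to zero when the number of samples is below a threshold. They leave open whether a threshold really exists on noiseless data, where each target is determined by its measurements. We show that it does for networks of limited depth. Consider random $k$-sparse targets with continuously distributed amplitudes and a generic (for example, Gaussian) $n\times m$ measurement matrix, with $m\ge 4n$ and $n\ge k\log_2(m/n)$. If the network has at most $k\log(m/n)/(16\log(12m))$ layers and there are at least twice as many samples as parameters, then with high probability the infimum of the training loss over all real weights is positive. The proof rests on a lower bound for thresholding and ReLU networks of any architecture: for a generic matrix, exact recovery with probability $1/3$ takes $(m/n)^{(1+o(1))k}$ paths through the network. This count is necessary and sufficient when $k\to\infty$, $m/n$ is bounded away from one and $k\log(m/n)=o(n)$. Genericity is essential. We give a matrix and a signal model for which four ISTA layers fit any number of samples, while an arbitrarily small random perturbation of the matrix creates a threshold.

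***Index Terms*—** Algorithm unfolding, sample threshold, exact sparse recovery, generalized Wronskian

## 1. INTRODUCTION

Algorithm unfolding turns a fixed number of iterations of a solver into a trainable network. For sparse linear inverse problems, the standard examples come from the iterative soft thresholding algorithm (ISTA) [1] and the Alternating Direction Method of Multipliers (ADMM) [2]. The hope is that a few layers with learned weights can do the work of the whole solver.

Pu, Eldar and Rodrigues [3] asked when the training loss of these networks can be driven to zero. Using the Polyak-Łojasiewicz* (PL*) condition [4] and smooth activations, they obtained convergence below a threshold on the number of samples, and they observed numerically that it fails for larger training sets. Shah et al. [5] developed this analysis and showed that the PL* condition requires more parameters than scalar labels. This limits the proof technique, but it does not show that the loss stays positive. Counting parameters cannot show it either. On noiseless data the labels are a function of the inputs, which a linear program computes under standard conditions [6], and a network computing that function would fit every training set.

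In this paper, we prove that the threshold exists for the networks with true soft thresholding. We assume a generic measurement matrix and, in the usual compressed sensing regime, allow depth up to order $k\log(m/n)/\log m$. This is proportional to the sparsity $k$ when $m\ge n^{1+c}$ for a fixed $c>0$. The result holds for every initialization and training method, even if the weights diverge. We derive it from an asymptotically sharp bound on the number of paths that a network needs for exact recovery. That bound holds for typical signals, even if their amplitudes lie in $[1,2]$ and an oracle that knows the signal decides which units are active. Our statements concern zero error: they establish a positive error floor without estimating its size.

Our results differ from those of [7, 8], where suitable weights make the error decay exponentially with depth. The lower bound in [8] assumes coupled weights, no false positives and a singular value condition, whereas we leave the weights unrestricted. They also differ from [9], which shows that one hidden ReLU layer cannot recover all sparse vectors and that two layers of unspecified width can do so approximately. Other depth lower bounds for ReLU networks restrict the weights [10, 11] or concern specially constructed functions [12–14]. In our problem the function is not even prescribed, since a decoder is unconstrained away from the measurements of sparse vectors.

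We borrow several ideas. Dimension over $\mathbb Q$ as a complexity measure goes back to Shoup and Smolensky [15]. Our key lemma is modeled on the Wronskian argument of Guruswami and Kopparty for subspace designs [16], and uses generalized Wronskians [17, 18]. The passage to finite training sets is a sample compression argument [19].

Section 2 sets up the problem. Section 3 states the results, Section 4 proves them, and Section 5 concludes.

## 2. PROBLEM FORMULATION

We observe

$$y=Ax+e, \tag{1}$$

where $A\in\mathbb R^{n\times m}$ has columns $a_1,\dots,a_m$, the target $x$ is $k$-sparse, and $2\le k<n<m$. Throughout, the support $S$ of $x$ is a uniformly random $k$-subset of $[m]=\{1,\dots,m\}$. Conditionally on $(S,e)$, the amplitude vector $x_S$ has a density on $\mathbb R^k$. The noise is otherwise arbitrary, and $e=0$ is the case of main interest.

We call $A$ *generic* if its entries are algebraically independent over $\mathbb Q$ after the columns are multiplied by suitable nonzero numbers. There are countably many nonzero rational polynomials, and each vanishes on a null set. Hence a random matrix with a density is generic almost surely, and it remains so after its columns or its Frobenius norm are normalized. All weights below may depend on $A$ in any way.

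Starting from zero states, layer $l=1,\dots,L$ of unfolded ISTA computes

$$x^l=\mathcal S_{\lambda^l}(W_1^ly+W_2^lx^{l-1}), \tag{2}$$

where $\mathcal S_\lambda(\xi)=\operatorname{sign}(\xi)\max(|\xi|-\lambda,0)$ and $\lambda\ge0$. Layer $l$ of unfolded ADMM computes

$$\begin{aligned}x^l&=W_1^ly+W_2^l(z^{l-1}+u^{l-1}),\\ z^l&=\mathcal S_{\lambda^l}(x^l-u^{l-1}),\\ u^l&=u^{l-1}-\gamma^l(x^l-z^l).\end{aligned} \tag{3}$$

The output $F_{\mathbf w}(y)$ is $x^L$; for ADMM it may also be $z^L$. The vector $\mathbf w\in\mathbb R^d$ collects the learnable parameters, which may include the thresholds and step sizes. Shared parameters are counted once, so $d\le L(m^2+mn+2)$. For $P$ independent samples from (1), the training loss is

$$\mathcal L(\mathbf w)=\frac12\sum_{p=1}^P\|F_{\mathbf w}(y_p)-x_p\|^2. \tag{4}$$

Both networks belong to a larger class. A *thresholding network* is a finite directed acyclic graph of units, $m$ of which are outputs. Unit $\nu$ forms

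$$\xi_\nu=\langle\theta_\nu,y\rangle+\sum_{\nu'\to\nu}\omega_{\nu'\nu}\,o_{\nu'}+b_\nu \tag{5}$$

and returns as its value $o_\nu$ one of the four pieces

$$0,\qquad \xi_\nu,\qquad \xi_\nu-\lambda_\nu,\qquad \xi_\nu+\lambda_\nu .$$

Linear units, ReLU, soft and hard thresholding, and support selection are all rules for choosing among these pieces.

A *pattern* $g$ is a choice of one piece for each unit. Freezing the pattern gives an affine map

$$F_{g,\mathbf w}(y)=J(g,\mathbf w)\,y+\beta(g,\mathbf w),$$

which is defined for all real parameter values. On each input, $F_{\mathbf w}$ agrees with some $F_{g,\mathbf w}$. The *path number* $\Pi$ is the largest number of directed paths ending at a single output unit. Paths may start at any unit and may consist of one unit.

By a *layered network* of depth $L$ and width $N$ we mean one of the following:

- unfolded ISTA or ADMM, with $N=m$;
- a ReLU network with $L$ layers of at most $N$ units, including its linear output layer, and arbitrary skip connections.

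In each case $N\ge m$ and

$$\Pi\le(6N)^L. \tag{6}$$

Indeed, for ISTA and ReLU networks a path contains at most one unit per layer. For ADMM, suppose that at most $B\ge1$ paths end at each unit of layer $l-1$. The counts for the entries of $x^l$, $z^l$ and $u^l$ are then at most $1+2mB$, $2+(2m+1)B$ and $4+(4m+2)B\le 6mB$, respectively.

We ask whether $\inf_{\mathbf w}\mathcal L(\mathbf w)$ becomes positive as $P$ grows, and how soon.

## 3. OPTIMIZATION LIMITS

We proceed in two steps: 1) we bound the probability of exact recovery in terms of the path number, and 2) we convert this bound into a threshold on the number of samples. We then compare generic and structured matrices.

### 3.1. Convergence limits of unfolded networks

For a given graph, define

$$\rho(\varepsilon)=\sup_{\mathbf w}\ \Pr\Big[\min_g\|F_{g,\mathbf w}(y)-x\|\le\varepsilon\Big]. \tag{7}$$

The pattern in (7) is chosen with knowledge of $x$. Thus $\rho(\varepsilon)$ bounds the probability of reaching accuracy $\varepsilon$ for all weights and all activation rules.

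**Theorem 1:** Let $A$ be generic.

- **Limit on recovery:** Every thresholding network with path number $\Pi$ satisfies

$$\lim_{\varepsilon\downarrow0}\rho(\varepsilon)\le\Pi\left(\frac{n+\log_2\Pi}{m}\right)^{k-1}. \tag{8}$$

- **Matching construction:** If $e=0$, there is a ReLU network with two hidden layers, both reading $y$, that returns exactly $x$ with probability at least $1/3$ and has

$$\Pi\le 7\binom mk\Big/\binom{n-1}{k}. \tag{9}$$

These bounds have the same exponent. Let $\Pi^*$ be the least path number that permits exact recovery from $Ax$ with probability at least $1/3$. Suppose that $k\to\infty$, that $m\ge(1+c)n$ for a fixed $c>0$, and that $k\log(m/n)=o(n)$. Then

$$\Pi^*=(m/n)^{(1+o(1))k}. \tag{10}$$

To see this, note that (9) gives $\Pi^*\le7(m/(n-k))^k$. This is the upper bound in (10), and it implies $\log_2\Pi^*=o(n)$. Substituting the latter into (8) gives the lower bound.

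Our main result on training is the following.

**Theorem 2:** Let $A$ be generic. Consider unfolded ISTA, unfolded ADMM or any other layered network, with depth $L$, width $N$ and $d\ge1$ parameters. Suppose that

$$(12N)^{4L}\le\left(\frac{m}{n+L\log_2(6N)}\right)^{k-1}. \tag{11}$$

If $P\ge2d$, then with probability at least $1-2^{-d}$ over the training set,

$$\inf_{\mathbf w}\mathcal L(\mathbf w)>0. \tag{12}$$

When $m\ge4n$ and $n\ge k\log_2(m/n)$, condition (11) holds for every depth

$$L\le\frac{k\log_2(m/n)}{16\log_2(12N)}. \tag{13}$$

Indeed, (13) gives $L\log_2(6N)\le n$. The right side of (11) is then at least $(m/2n)^{k-1}\ge(m/n)^{k/4}$, while the left side is at most $(m/n)^{k/4}$. We draw two conclusions.

Firstly, in this range of depths, unfolded ISTA and ADMM have a threshold of at most $2L(m^2+mn+2)$ samples, even without noise. Above it, with high probability, no sequence of parameters drives the loss to zero. The failure therefore cannot be removed by a better step size, initialization or optimizer.

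Secondly, extra width does little for exact recovery. In the regime of (10), a layered network of fixed depth needs width $(m/n)^{\Omega(k)}$. One of width polynomial in $m$ needs depth $\Omega(k\log(m/n)/\log m)$. If $k$ and $n$ are fixed fractions of $m$, then (8) shows that polynomial width requires depth $\Omega(m/\log m)$. Since the pattern may be chosen by an oracle, the obstacle lies in inverting the selected columns of $A$ and is present even when the support is known.

### 3.2. Comparison of generic and structured matrices

Theorem 2 fails without its assumption on $A$.

**Theorem 3:** Let $k\ge60$, let $q>k(k-1)$ be prime, and set $n=q^2$ and $m=q^3$. Suppose that $e=0$ and that the nonzero entries of $x$ lie in $[1,2]$. There is a matrix $A_0\in\{0,1\}^{n\times m}$ for which unfolded ISTA with $L=4$ behaves as follows.

- **No threshold at $A_0$:** A single parameter vector recovers every such $x$ from $A_0x$. It has zero loss for every $P$.
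- **A threshold near $A_0$:** Let $\sigma>0$ and let $Z$ have independent standard Gaussian entries. Almost surely, Theorem 2 applies to $A=A_0+\sigma Z$.

The two problems have the same dimensions and parameter count. For small $\sigma$, their coherence and restricted isometry constants are arbitrarily close. Whether the loss can reach zero thus depends on the arithmetic structure of the matrix.

The example also shows that the floor in (12) cannot be uniform over generic matrices, because the loss of the network built for $A_0$ tends to zero with $\sigma$.

## 4. PROOFS

The rows of the Jacobians $J(g,\mathbf w)$ that belong to one output span a space of dimension at most $\Pi$ over $\mathbb Q$. Exact recovery on a support requires a nonzero row orthogonal to $k-1$ of the corresponding columns. We first show that a small rational space can serve only a few supports.

### 4.1. Rational subspaces and generic hyperplanes

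In this subsection, $\dim$ denotes dimension over $\mathbb Q$, and $\ell\ge0$ is an integer. For a $\mathbb Q$-subspace $V\subset\mathbb R^n$ and $T\subset[m]$, put

$$V_T=\{v\in V:\langle a_j,v\rangle=0\text{ for all }j\in T\},\qquad V_j=V_{\{j\}}.$$

Rescaling columns does not affect the statements below, so we assume that the entries of $A$ are algebraically independent.

**Lemma 1:** If $\dim V<2^{\ell+1}$, then

$$\sum_{j=1}^m\dim V_j\le(n-1+\ell)\dim V. \tag{14}$$

*Proof.* We use induction on $D=\dim V$. The case $D=0$ is trivial, so let $D\ge1$.

*Step 1: passing to polynomials.* Fix rational bases of $V$ and of each $V_j$. For a field $\mathbb K\supset\mathbb Q$, a $\mathbb Q$-linear map $\psi:V\to\mathbb K^n$ is described by $nD$ unknowns. The conditions

$$\langle a_j,\psi(v)\rangle=0\qquad(v\in V_j,\ j\in[m]) \tag{15}$$

form a finite homogeneous linear system. Its coefficients are rational multiples of entries of $A$.

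The inclusion $V\subset\mathbb R^n$ is a nonzero real solution. Hence all minors of order $nD$ vanish at $A$. Keep the spaces $V_j$ fixed, and regard these minors as rational polynomials in the matrix entries. By algebraic independence they are the zero polynomial.

The system therefore still has a nonzero solution when we replace $a_j$ by $(1,\tau_j,\dots,\tau_j^{n-1})$, where $\tau_1,\dots,\tau_m$ are indeterminates and $\mathbb K=\mathbb Q(\tau_1,\dots,\tau_m)$. Clear denominators in such a solution $\psi$, and set

$$\phi(v)=\sum_{i=1}^n\psi(v)_iX^{i-1}\in\mathbb Q[\tau_1,\dots,\tau_m,X].$$

The map $\phi$ is $\mathbb Q$-linear and nonzero. Its values have degree at most $n-1$ in $X$. By (15), $X-\tau_j$ divides $\phi(v)$ whenever $v\in V_j$. Let $f_1,\dots,f_r$ be a basis of $\phi(V)$, and put $r_j=\dim\phi(V_j)$.

*Step 2: a generalized Wronskian.* Use the coordinates $s_0=X$ and $s_j=X-\tau_j$. The corresponding partial derivatives are

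$$\partial_0=\frac{\partial}{\partial X}+\sum_{j=1}^m\frac{\partial}{\partial\tau_j},\qquad\partial_j=-\frac{\partial}{\partial\tau_j}\quad(j\ge1).$$

None of them increases the degree in $X$, which we always measure in the variables $(\tau,X)$. Moreover, $\partial_i$ preserves divisibility by $s_j$ when $i\ne j$.

For a multi-index $\alpha\in\mathbb N^{m+1}$, consider the row

$$R_\alpha=(\partial^\alpha f_1,\dots,\partial^\alpha f_r).$$

At $s=0$, this row lists the coefficients of $s^\alpha$ in $f_1,\dots,f_r$, up to a nonzero factor. Since the $f_i$ are independent, these evaluated rows span $\mathbb Q^r$. The rows $R_\alpha$ consequently have rank $r$ over the field $\mathbb Q(s)$.

Order the multi-indices by total degree and then lexicographically. Let $B$ consist of those $\alpha$ for which $R_\alpha$ is not a $\mathbb Q(s)$-combination of earlier rows. Then $|B|=r$, and

$$\Delta=\det(\partial^\alpha f_i)_{\alpha\in B,\ i\le r}$$

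is a nonzero polynomial of degree at most $r(n-1)$ in $X$.

Suppose that $R_\alpha$ is a combination of earlier rows, and let $\mathbf 1_j$ be the $j$-th unit multi-index. Applying $\partial_j$ expresses $R_{\alpha+\mathbf 1_j}$ through rows $R_{\alpha'}$ and $R_{\alpha'+\mathbf 1_j}$ with $\alpha'$ earlier than $\alpha$. All of these precede $R_{\alpha+\mathbf 1_j}$. It follows that $B$ is closed under decreasing coordinates.

If some $\alpha\in B$ has $h$ nonzero coordinates, then $2^h\le|B|<2^{\ell+1}$, so $h\le\ell$. With $n_j=|\{\alpha\in B:\alpha_j>0\}|$, we obtain

$$\sum_{j=1}^m n_j\le r\ell. \tag{16}$$

*Step 3: counting factors.* Fix $j\ge1$. Changing the basis of $\phi(V)$ multiplies $\Delta$ by a nonzero rational number, so we may take $f_1,\dots,f_{r_j}$ in $\phi(V_j)$. In the first $r_j$ columns, every entry outside the $n_j$ rows with $\alpha_j>0$ is divisible by $s_j$. Each term in the expansion of the determinant contains at least $r_j-n_j$ such entries. Hence $s_j^{\max(r_j-n_j,0)}$ divides $\Delta$.

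The polynomials $s_j=X-\tau_j$ are distinct primes of degree one in $X$. Comparing degrees gives $\sum_j(r_j-n_j)\le r(n-1)$. By (16),

$$\sum_{j=1}^m r_j\le(n-1+\ell)\,r. \tag{17}$$

Finally, $V'=\ker\phi$ is a subspace of $V$ of dimension $D-r<D$, and $\dim V_j=r_j+\dim V'_j$. Adding (17) to the induction hypothesis for $V'$ proves (14). ∎

The next lemma iterates this bound and extends it to sequences, which is needed for diverging weights.

**Lemma 2:** Let $U$ be a $\mathbb Q$-vector space with $\dim U<2^{\ell+1}$, and let $\phi_t:U\to\mathbb R^n$, $t=1,2,\dots$, be $\mathbb Q$-linear maps. Let $\mathcal T$ be a family of $(k-1)$-subsets of $[m]$. Suppose that for each $T\in\mathcal T$ there is $c_T\in U$ such that $\phi_t(c_T)\neq0$ for large $t$ and

$$\frac{\langle a_j,\phi_t(c_T)\rangle}{\|\phi_t(c_T)\|}\to0\qquad\text{for all }j\in T. \tag{18}$$

Then $|\mathcal T|\le\binom{n-1+\ell}{k-1}\dim U$.

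*Proof.* First let $V\subset\mathbb R^n$ satisfy $\dim V<2^{\ell+1}$, and write $M_s=\sum_{|T|=s}\dim V_T$. Apply Lemma 1 to a space $V_T$ with $|T|=s$. Each $j\in T$ contributes $\dim V_T$ to the left side, so

$$\sum_{j\notin T}\dim V_{T\cup\{j\}}\le(n-1+\ell-s)\dim V_T.$$

Summing over $T$ gives $(s+1)M_{s+1}\le(n-1+\ell-s)M_s$. Since $M_0=\dim V$,

$$\big|\{T:|T|=k-1,\ V_T\ne0\}\big|\le M_{k-1}\le\binom{n-1+\ell}{k-1}\dim V. \tag{19}$$

We now use induction on $\dim U$. There is nothing to prove if $\mathcal T$ is empty, as it must be when $U=0$. Otherwise $\phi_t\ne0$ for large $t$. Rescale $\phi_t$ so that its largest norm on a fixed basis of $U$ equals one. This preserves (18). Along a subsequence, $\phi_t$ converges pointwise to a nonzero $\mathbb Q$-linear map $\phi$. Put $V=\phi(U)$.

If $\phi(c_T)\ne0$, then (18) shows that $\phi(c_T)$ is a nonzero element of $V_T$. These sets $T$ are counted by (19). For all other sets, $c_T\in\ker\phi$, and the induction hypothesis applies to the restrictions of $\phi_t$ to $\ker\phi$. Adding the two counts proves the lemma, because $\dim V+\dim\ker\phi=\dim U$. ∎

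### 4.2. Proof of Theorem 1

*Limit on recovery.* Put $\ell=\lfloor\log_2\Pi\rfloor$. We may assume $n+\ell\le m$, since otherwise (8) is trivial.

Let $\rho_0$ be the limit in (8), which exists by monotonicity. Choose $\varepsilon_t\to0$ and $\mathbf w_t$ so that the events

$$E_t=\Big\{\min_g\|F_{g,\mathbf w_t}(y)-x\|\le\varepsilon_t\Big\}$$

satisfy $\Pr(E_t)\to\rho_0$.

Write $J_i$ and $\beta_i$ for the $i$-th row of $J$ and the $i$-th entry of $\beta$. There are finitely many pairs $(g,i)$. After passing to a subsequence, we may assume for all of them that

$$\frac{(J_i(g,\mathbf w_t),\ \beta_i(g,\mathbf w_t),\ 1)}{\|(J_i(g,\mathbf w_t),\ \beta_i(g,\mathbf w_t),\ 1)\|}\longrightarrow(v_{gi},\ \bar\beta_{gi},\ \mu_{gi}). \tag{20}$$

The limits are deterministic unit vectors.

Let $E$ be the event that infinitely many $E_t$ occur. Then $\Pr(E)\ge\rho_0$. On $E$, a single pattern $g$ achieves accuracy $\varepsilon_t$ for infinitely many $t$. The denominators in (20) are at least one, so this pattern satisfies

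$$\langle v_{gi},Ax+e\rangle+\bar\beta_{gi}-\mu_{gi}x_i=0\qquad\text{for all }i. \tag{21}$$

Condition on $(S,e)$. The left sides of (21), over all $(g,i)$, are finitely many affine functions of $x_S$. Since $x_S$ has a density, almost surely each one that vanishes at $x_S$ vanishes identically. Thus, almost surely on $E$, every $i\in S$ satisfies

$$\langle v_{gi},a_j\rangle=0\ \ (j\in S\setminus\{i\}),\qquad\langle v_{gi},a_i\rangle=\mu_{gi},\qquad\langle v_{gi},e\rangle=-\bar\beta_{gi}.$$

The last two equations force $v_{gi}\ne0$, because the limit in (20) is a unit vector.

Let $\mathcal T_i$ be the family of $(k-1)$-sets $T$ for which some $v_{gi}$ is nonzero and orthogonal to all $a_j$ with $j\in T$. We have shown that, almost surely on $E$,

$$S\setminus\{i\}\in\mathcal T_i\qquad\text{for every }i\in S. \tag{22}$$

It remains to bound $|\mathcal T_i|$. To a path $\pi$ ending at output $i$, associate the vector $p_\pi(\mathbf w)\in\mathbb R^n$ obtained by multiplying the input weights $\theta_\nu$ of its first unit by all its edge weights. Every piece has slope zero or one. Expanding (5) therefore gives

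$$J_i(g,\mathbf w)=\sum_\pi c_\pi(g)\,p_\pi(\mathbf w),\qquad c_\pi(g)\in\{0,1\}.$$

Let $U$ be the space of rational vectors indexed by these paths, and define $\phi_t(c)=\sum_\pi c_\pi p_\pi(\mathbf w_t)$. Then $\dim U\le\Pi<2^{\ell+1}$. If $v_{gi}\ne0$, the direction of $\phi_t(c(g))=J_i(g,\mathbf w_t)$ converges to that of $v_{gi}$. Lemma 2 yields

$$|\mathcal T_i|\le\Pi\binom{n-1+\ell}{k-1}.$$

Counting pairs $(S,i)$ shows that at most $\frac1k\sum_i|\mathcal T_i|$ supports satisfy (22). Since $\binom mk=\frac mk\binom{m-1}{k-1}$, we conclude that

$$\rho_0\le\Pi\,\frac{\binom{n-1+\ell}{k-1}}{\binom{m-1}{k-1}}\le\Pi\left(\frac{n+\ell}{m}\right)^{k-1}.$$

*Matching construction.* Let $\kappa=\binom{n-1}{k}/\binom mk$ and $M=\lfloor1/\kappa\rfloor$. Draw $M$ independent uniform $(n-1)$-subsets of $[m]$. A given support lies in exactly one of them with probability

$$M\kappa(1-\kappa)^{M-1}\ge\left(\frac{M}{M+1}\right)^M>\frac13.$$

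The first inequality holds because the left side is increasing in $\kappa$ on $[1/(M+1),1/M]$. By averaging, we can fix sets $T_1,\dots,T_M$ such that the random support $S$ lies in exactly one of them with probability greater than $1/3$.

Any $n$ columns of a generic matrix are independent. For each $h\le M$, we can therefore choose a vector $r_h$ orthogonal to exactly those columns indexed by $T_h$. We can also choose a matrix $G_h$ with $G_hAx=x$ for all $x$ supported in $T_h$. For $K>0$, set

$$F(y)=\sum_{h=1}^M\Big[\operatorname{ReLU}\big(G_hy-K|\langle r_h,y\rangle|\mathbf 1\big)-\operatorname{ReLU}\big(-G_hy-K|\langle r_h,y\rangle|\mathbf 1\big)\Big],$$

where $\mathbf 1$ is the all-ones vector.

If $S\subset T_h$, the $h$-th term equals $x$. Otherwise $\langle r_h,Ax\rangle\neq0$ almost surely, and the term vanishes for all large $K$. Hence some finite $K$ gives $F(Ax)=x$ with probability at least $1/3$.

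Each absolute value uses two ReLU units in the first hidden layer. Each output reads $2M$ units of the second hidden layer, and three paths end at each of those. Thus $\Pi\le6M+1\le7/\kappa$, which is (9). ∎

### 4.3. Proof of Theorem 2

We use two standard facts about real polynomials of degree at most $h\ge1$ in $d$ variables.

- For $r\ge d$ such polynomials $f_i$, the vector $(\mathbb 1[f_i(\mathbf w)>0])_{i\le r}$ takes at most $2(2\mathrm e\,rh/d)^d$ values [20, Theorem 8.3].
- The common real zero set of finitely many such polynomials has at most $h(2h-1)^{d-1}\le(2h)^d$ connected components [21].

Adding samples cannot decrease (4), so it suffices to take $P=2d$.

*Step 1: counting patterns.* With the pattern frozen, each layer raises the degree in $\mathbf w$ by at most two. Therefore

$$Q_p(g,\mathbf w)=\|F_{g,\mathbf w}(y_p)-x_p\|^2$$

is a polynomial in $\mathbf w$ of degree at most $4L$.

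We count the patterns that the network actually uses layer by layer, as in [22]. Fix at most $d$ inputs and their patterns in the earlier layers. The next layer has at most $N$ nonlinear units. The piece used by each unit on each input is determined by the signs of at most two polynomials of degree at most $2L$.

The first fact, with $r=2Nd$, leaves at most $2(8\mathrm eNL)^d\le(44NL)^d$ possibilities for this layer. As $\mathbf w$ varies, the network thus uses at most $(44NL)^{dL}$ tuples of patterns on these inputs.

*Step 2: candidate parameters.* Fix $\varepsilon>0$. Draw tolerances $\zeta_1,\dots,\zeta_{2d}$ uniformly from $[\varepsilon^2/2,\varepsilon^2]$, independently of each other and of the data.

A polynomial map from $\mathbb R^d$ to $\mathbb R^{d+1}$ has an image of measure zero, and there are finitely many patterns. Almost surely, then, no parameter vector and choice of patterns satisfy $Q_p(g_p,\mathbf w)=\zeta_p$ for more than $d$ indices $p$.

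For each $I\subset[2d]$ with $|I|\le d$, form a set $\mathcal W_I$ as follows. For every tuple $(g_p)_{p\in I}$ that the network can use on $(y_p)_{p\in I}$, select one point from each connected component of

$$\{\mathbf w\in\mathbb R^d:Q_p(g_p,\mathbf w)=\zeta_p\text{ for all }p\in I\}. \tag{23}$$

The selection can be made semialgebraically, and hence measurably. The set $\mathcal W_I$ depends only on the samples and tolerances indexed by $I$. By Step 1 and the second fact,

$$|\mathcal W_I|\le(44NL)^{dL}(8L)^d. \tag{24}$$

*Step 3: some candidate fits all samples.* Suppose that $\inf\mathcal L=0$. Some parameter vector then has squared error at most $\varepsilon^2/2$ on every sample. Let $g_1,\dots,g_{2d}$ be the patterns it uses. The set

$$\mathcal K=\{\mathbf w\in\mathbb R^d:Q_p(g_p,\mathbf w)\le\zeta_p\text{ for all }p\}$$

is closed and nonempty.

We apply a standard argument from real algebraic geometry [23]. Choose a point of $\mathcal K$ at which the largest possible number of these inequalities are equalities, and let $I$ index those equalities. Almost surely $|I|\le d$. Let $\mathcal C$ be the component of (23) containing this point.

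By maximality, all inequalities with $p\notin I$ are strict throughout $\mathcal C\cap\mathcal K$. This nonempty set is therefore both open and closed in $\mathcal C$, so $\mathcal C\subset\mathcal K$. In particular, some $\mathbf w\in\mathcal W_I$ satisfies

$$\min_g\|F_{g,\mathbf w}(y_p)-x_p\|\le\varepsilon\qquad\text{for all }p\notin I. \tag{25}$$

The network need not use the patterns $g_p$ at this candidate. This causes no difficulty, because (7) allows every pattern and every real parameter vector.

*Step 4: union bound.* There are at most $4^d$ sets $I$. For each one, at least $d$ samples lie outside $I$, and they are independent of $\mathcal W_I$. A given candidate thus satisfies (25) with conditional probability at most $\rho(\varepsilon)^d$. By (24),

$$\Pr[\inf\mathcal L=0]\le\big[32L\,(44NL)^L\rho(\varepsilon)\big]^d.$$

Now let $\varepsilon\downarrow0$. By (6), (8) and (11), the limit of $\rho(\varepsilon)$ is at most $(6N)^L(12N)^{-4L}$. Condition (11) also implies $L<m\le N$. The limit of the bracket is therefore at most

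$$32N\left(\frac{264N^3}{12^4N^4}\right)^L\le\frac{32N}{(78N)^L}<\frac12.$$

This proves the theorem. ∎

### 4.4. Proof of Theorem 3

We take $A_0$ to be the matrix of DeVore [24]. Its columns are indexed by the polynomials $f$ of degree at most two over $\mathbb F_q$, and its rows by pairs $(r,b)\in\mathbb F_q^2$. The entry is one exactly when $f(r)=b$. We identify $\mathbb F_q$ with $\{0,\dots,q-1\}$.

Each measurement $y_{rb}$ lies in $\{0\}\cup[1,2k]$. Put $h_{rb}=\mathbb 1[y_{rb}>0]$, and use the threshold $\lambda=2q$ in all four layers.

*Layer 1* computes

$$\mathcal S_\lambda(\lambda y_{rb})=\lambda(y_{rb}-h_{rb}),\qquad\mathcal S_\lambda\Big(\lambda\sum_by_{0b}\Big)=\lambda\Big(\sum_by_{0b}-1\Big).$$

The next layer also reads $y$, so it has linear access to every $h_{rb}$ and to the constant $1$.

For any bounded quantity $\xi$ and sufficiently small $c>0$, we have $\mathcal S_\lambda(\lambda+c\xi)=c\max(\xi,0)$. A layer with access to the constant can therefore compute positive parts of bounded affine expressions. In particular, it can pass on bounded nonnegative values. The following layer absorbs the factor $c$.

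*Layer 2* passes on $h$ and $1$, and computes

$$\chi_r=\max\Big(\sum_bh_{rb}-k+1,\ 0\Big)\in\{0,1\}.$$

Here $\chi_r=1$ exactly when the $k$ polynomials in $S$ take distinct values at $r$. Two distinct polynomials agree at no more than two points. Hence at most $k(k-1)<q$ points have $\chi_r=0$. Let $r^*$ be the first point with $\chi_{r^*}=1$.

*Layer 3* passes on $h$ and computes

$$\tilde y_{rb}=\max\Big(y_{rb}-2k\Big(1-\chi_r+\sum_{r'<r}\chi_{r'}\Big),\ 0\Big)=y_{rb}\,\mathbb 1[r=r^*].$$

*Layer 4* applies $\mathcal S_{2q}$ in coordinate $f$ to

$$\sum_r\big(\tilde y_{r,f(r)}+2h_{r,f(r)}\big).$$

If $f\in S$, this sum is $x_f+2q$, and the output is $x_f$. If $f\notin S$, then $\tilde y_{r^*,f(r^*)}\le2$, and at most $2k\le q-1$ of the values $h_{r,f(r)}$ equal one. The sum then lies in $[0,2q]$, and the output is zero.

Each of the first three layers uses at most $2n\le m$ units. Setting the remaining weights to zero gives a network of the form (2), which proves the first claim.

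For the second claim, $A_0+\sigma Z$ is generic almost surely. Since $k\ge60$ and $q>3540$, we have $n+4\log_2(6m)\le2n$, $12^{16}\le q^5$ and $2^{59}\le q^6$. Therefore

$$(12m)^{16}\le q^{53}\le(q/2)^{59}\le\left(\frac{m}{n+4\log_2(6m)}\right)^{k-1},$$

which is (11) with $L=4$ and $N=m$. ∎

## 5. CONCLUSION

For generic measurements and depths satisfying (11), unfolded ISTA and ADMM have a true sample threshold. With at least twice as many samples as parameters, their training loss is bounded away from zero with high probability, even on noiseless data. The underlying reason is that exact recovery requires exponentially many paths, with the exponent determined in the regime of (10). A structured matrix can remove the threshold altogether.

Several questions remain open. We have not shown that $2d$ is the right order of the threshold, and our bound does not rank ISTA against ADMM. We also do not know the size of the error floor, or whether networks of polynomial size and larger depth can recover sparse vectors exactly from generic measurements.
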